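# Divergence-Robust MDPs Are Equivalent to Simple Stochastic Games, and KL-Penalized Ones Are Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) come in a constrained form, where each transition row ranges over an $f$-divergence ball, and in a penalized form, which Yang et al. (2023) proposed as an easier substitute. The usual algorithms for both take time polynomial in $1/(1-\gamma)$, which is exponential in the length of the discount factor $\gamma$. We determine how hard the two forms are when the discount factor and the accuracy are written in binary. First, for every efficiently computable $f$, both forms reduce in deterministic polynomial time to simple stochastic games, although the adversary has a continuum of choices. Second, the converse reduction holds for every divergence ball of any fixed nontrivial radius. It also holds for every Cressie–Read penalty of any fixed weight, other than Kullback–Leibler (KL). All these problems are therefore polynomial-time equivalent. Third, the KL-penalized problem with a fixed weight is solvable in polynomial time.

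## 1 Introduction

A policy computed for one transition kernel can perform badly under a nearby one. Robust MDPs guard against this by letting an adversary perturb the transitions (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). In the most studied version, each row ranges over an $f$-divergence ball of radius $\rho$.

Yang et al. (2023) pointed out that analyses of this model often hide its computational cost in an oracle. They replaced the ball by a penalty of weight $\lambda$ and argued that the two forms play the same role. Their Theorem 3.1 uses the intermediate value theorem to find, for each $\rho$, a $\lambda$ with the same optimal value at a given initial distribution. It does not say whether a solver for one form can solve the other, or whether either is as easy as an ordinary MDP. An ordinary MDP is a linear program, so it can be solved in time polynomial in $\log\frac1{1-\gamma}$. This leads to the following question.

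> *How hard are constrained and penalized robust MDPs to solve, and when does the penalty make the problem easier?*

**Contributions.** We answer the question in terms of simple stochastic games (SSGs), whose polynomial-time solvability has been open since Condon (1992). For a fixed radius or weight, the answer is as follows.

| Divergence | Constrained | Penalized |
|---|---|---|
| KL | equivalent to SSG | **polynomial time** |
| Other Cressie–Read ($\chi^2$, Hellinger, reverse KL, …) | equivalent to SSG | equivalent to SSG |
| Any efficiently computable $f$ | equivalent to SSG | reduces to SSG |

In Section 3 we reduce both forms to SSGs, and also the $s$-rectangular constrained form. Discretizing the adversary would give a game of exponential size. Instead, we break each Bellman update into choices of single real numbers, and locate the optimal choices by solving polynomially many small games.

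In Section 4 we prove the converse. Every row carries the same radius or weight, so neither a fair coin nor a free move of the adversary is available, and both have to be built.

In Section 5 we give the algorithm for the KL penalty. Thus, within the Cressie–Read family and unless SSGs can be solved in polynomial time, the penalty lowers the complexity for KL and for no other divergence.

**Related Work.** Robust value and policy iteration are polynomial for a fixed discount factor; see Ho et al. (2026) and Asadi et al. (2026) for recent results. Polytopic ambiguity sets give turn-based games with one action per vertex (Chatterjee et al., 2024; Latha et al., 2026). That reduction is not polynomial for divergence balls. When the ambiguity sets can be chosen freely, robust MDPs are as hard as parity games (Suilen and Pérez, 2026a) and SSGs (Latha et al., 2026). Suilen and Pérez (2026b) study exact values and thresholds in several models, whereas we study approximation to a given number of bits.

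Our reduction adapts the reweighting method of Clarkson (1995) to exponentially many implicit actions. Halman (2007) showed that SSGs have the LP-type structure on which that method relies. We also use the fractional programming identity of Dinkelbach (1967), and a version of the link between certainty equivalents and shortfall risk (Ben-Tal and Teboulle, 2007).

The exponential change of variables in Section 5 goes back to Howard and Matheson (1972). Grand-Clément and Petrik (2022) used it to write entropy-regularized robust MDPs as convex programs. Those programs involve numbers of order $\exp(1/(\lambda(1-\gamma)))$, which have exponentially many bits, and our algorithm removes this obstacle. For the undiscounted growth rate, Akian et al. (2019) solved one-player entropy games in polynomial time.

Section 2 fixes notation. Sections 3–5 give the results and constructions, and Section 6 concludes. Full proofs are in the appendix.

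## 2 Preliminaries

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm. For distributions on a finite set, let
$$D_f(Q\|P)=\sum_{x:P(x)>0}P(x)f\big(Q(x)/P(x)\big)\quad\text{if }Q\ll P.$$
As in Yang et al. (2023), $D_f(Q\|P)=+\infty$ otherwise.

**Assumption 2.1.** The function $f$ is finite and convex on $(0,\infty)$, with $f(1)=0$ and $f(0):=\lim_{t\downarrow0}f(t)$. For rational $t>0$, one can compute $f(t)$ within $2^{-b}$ in time polynomial in $b$ and the length of $t$.

For rational $k$, the Cressie–Read function $f_k$ is defined by $f_k(1)=f_k'(1)=0$ and $f_k''(t)=t^{k-2}$. It satisfies the assumption. Up to constant factors, $k=2,1,\frac12,0$ give the $\chi^2$, KL, squared Hellinger and reverse KL divergences.

**Distributionally Robust Optimization.** For $\rho,\lambda>0$, define
$$C_\rho(P,V)=\min\{Q\cdot V: D_f(Q\|P)\le\rho\},\qquad \Phi_\lambda(P,V)=\min_Q\{Q\cdot V+\lambda D_f(Q\|P)\}.$$
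Both are nondecreasing in $V$, commute with the addition of constants, and lie between $\min V$ and $\max V$.

**Robust Markov Decision Processes.** Consider an MDP $\langle\mathcal S,\mathcal A,P^*,R,\gamma\rangle$ with rewards in $[0,1]$, and put $H=1/(1-\gamma)$. The available actions may depend on the state. The optimal values of the constrained, penalized and $s$-rectangular forms are the unique solutions $V^*\in[0,H]^{\mathcal S}$ of
$$V(s)=\max_a\{R(s,a)+\gamma C_\rho(P^*_{sa},V)\},\tag{1}$$
$$V(s)=\max_a\{R(s,a)+\gamma\Phi_\lambda(P^*_{sa},V)\},\tag{2}$$
$$V(s)=\max_{\pi\in\Delta(\mathcal A)}\min\Big\{\sum_a\pi_a\big(R(s,a)+\gamma Q_a\cdot V\big):\sum_aD_f(Q_a\|P^*_{sa})\le\rho\Big\}.\tag{3}$$

The corresponding problems are $\mathrm{Con}(f)$, $\mathrm{Pen}(f)$ and $\mathrm{sCon}(f)$. The input consists of $P^*$, $R$, $\gamma$, the parameter $\rho$ or $\lambda$, and an accuracy $\varepsilon$. All are rationals in binary, of total length $L$. The output is a vector within $\varepsilon$ of $V^*$. Near-optimal policies follow by acting greedily. All reductions are deterministic polynomial-time Turing reductions.

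**Simple Stochastic Games.** An SSG has two sinks, of values $0$ and $1$, and $n$ further vertices with two successors each. The value of such a vertex is the maximum, the minimum or the average of the values of its successors. The problem $\mathrm{SSG}$ is to compute these values. We use two known facts.

- One may assume that a sink is reached almost surely under all strategies. The values are then the unique solution of the equations above, and have denominators $2^{O(n)}$ (Condon, 1992).
- Computing the values of a discounted turn-based stochastic game, with rewards, probabilities and discount in binary, reduces to $\mathrm{SSG}$ (Zwick and Paterson, 1996; Andersson and Miltersen, 2009).

**Monotone Systems.** A *system* is an equation $x=G(x)$ on $\mathbb R^n$ in which $G$ is nondecreasing and $\beta$-Lipschitz, for a given rational $\beta<1$. Its unique solution $x^*$ satisfies, for $\tau\ge0$,
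$$G(y)\le y+\tau\ \Rightarrow\ x^*\le y+\tfrac{\tau}{1-\beta},\qquad G(y)\ge y-\tau\ \Rightarrow\ x^*\ge y-\tfrac{\tau}{1-\beta}.\tag{4}$$
Indeed, in the first case $y'=y+\tau/(1-\beta)$ satisfies $G(y')\le y'$, so its iterates decrease to $x^*$. The second case is symmetric.

## 3 Game Form of Robust MDPs

**Theorem 3.1.** Under Assumption 2.1, the problems $\mathrm{Con}(f)$, $\mathrm{Pen}(f)$ and $\mathrm{sCon}(f)$ reduce to $\mathrm{SSG}$.

The proof, in Appendix A, has two ingredients.

**Removing a scalar choice.** Consider a system of $n$ equations. Suppose that, for $i$ in some set $I$,
$$G_i(x)=\max_{\theta\in\Theta_i}g_i(\theta,x).$$
Here $\Theta_i$ is an arithmetic progression with $M$ terms, $g_i(\cdot,x)$ is concave, and $g_i(\theta,\cdot)$ is nondecreasing and $\beta$-Lipschitz. The other equations are arbitrary, and $M$ may be exponentially large.

Replacing each $\Theta_i$ by a subset $B_i$ gives a *restricted system*, with solution $x^B$. Suppose that a subroutine reports $x^B$, and all $g_i(\theta,x^B)$ with $\theta\in B_i$, within $\tau$.

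**Algorithm 1.** Give weight $1$ to each point of each $\Theta_i$. Repeat the following $\lfloor 6n\ln M\rfloor+1$ times.

1. Let $B_i$ contain the first point of $\Theta_i$. For $l=1,\dots,4n$, add the first point at which the cumulative weight reaches the fraction $l/(4n)$ of the total.
2. Call the subroutine. Let $b_i\in B_i$ have the largest reported value of $g_i$.
3. Let $J_i$ be the set of points strictly between $b_i$ and one of its neighbors in $B_i$. Double the weights on $J_i$.

Return the coordinatewise maximum of the reported solutions.

**Lemma 3.1.** Algorithm 1 uses sets with $|B_i|\le4n+1$ and returns $x^*$ within $3\tau M/(1-\beta)$. Its work outside the subroutine is polynomial in $n$, $\log M$ and the lengths of the numbers involved. The symmetric statement holds for minima of convex functions.

**Splitting the adversary's choice.** The adversary chooses a whole distribution, so Lemma 3.1 does not apply directly. The divergence is separable, but the coordinates must sum to one. The usual multiplier for this constraint leaves unnormalized weights, which are not transition probabilities. We use a ratio instead.

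Let $0<\kappa\le1/m$. Let $d_1,\dots,d_m$ be convex on $[\kappa,1]$, with absolute values and Lipschitz constants at most $K$. For $u\in\mathbb R^m$ and $q\in[\kappa,1]^m$, put $|q|=\sum_jq_j$ and $E(q)=\sum_j\big(q_ju_j+d_j(q_j)\big)$. Define
$$\Psi(t,u)=t+\min_{q\in[\kappa,1]^m}\frac{E(q)-t}{|q|}.$$

**Lemma 3.2.** The function $\Psi$ is concave and $\kappa^{-1}$-Lipschitz in $t$, and nondecreasing and $1$-Lipschitz in $u$. Moreover,
$$\min\{E(q):q\in[\kappa,1]^m,\ |q|=1\}=\max_t\Psi(t,u),$$
with a maximizer satisfying $|t|\le2\|u\|+(m+1)K$. Finally, suppose that $\bar y=\frac1m\sum_jy_j$ and
$$y_j=\min_{q\in[\kappa,1]}\Big\{\beta q u_j+(1-q)\bar y+\beta\big(d_j(q)-t/m\big)\Big\},\qquad j=1,\dots,m.\tag{5}$$
Then $\beta t+\bar y=\beta\Psi(t,u)$.

Equation (5) describes a loop. Chance proposes a successor $j$, the adversary chooses a probability $q$ of accepting it, and a rejection restarts the loop. A constrained update therefore consists of three scalar choices: the agent picks $\lambda$, the agent picks $t$, and the adversary picks $q$. We remove each by Lemma 3.1.

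**Discussion.** The reduction needs no oracle for the inner robust problem, only evaluations of $f$. Any algorithm for SSGs therefore carries over. For example, a recent preprint (OpenAI, 2026) decides the signs of the values of turn-based stochastic mean-payoff games in $2^{O(\log^2L)}$ bit operations. Bisection on the sink rewards gives the same bound for $\mathrm{SSG}$, and hence for our three problems. None of our theorems depends on that preprint.

## 4 Results with a Fixed Radius or Penalty

Call $\rho>0$ *nontrivial* if $D_f\big((1,0)\|(p,1-p)\big)>\rho$ for some $p\in(0,1)$. Otherwise every ball contains all distributions on the support of its center. For KL and $\chi^2$, every $\rho>0$ is nontrivial.

**Theorem 4.1.**

(a) Let $f$ satisfy Assumption 2.1, and fix a nontrivial rational $\rho$. Then $\mathrm{SSG}$ reduces to $\mathrm{Con}(f)$ and to $\mathrm{sCon}(f)$ with this radius.

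(b) Fix rationals $k\ne1$ and $\lambda>0$. Then $\mathrm{SSG}$ reduces to $\mathrm{Pen}(f_k)$ with this weight.

Both parts hold with at most two actions per state and two successors per action.

**Corollary 4.1 (Computational equivalence).** All problems in Theorem 4.1 are polynomial-time equivalent to $\mathrm{SSG}$ and to each other. In particular, each of them can be used to solve $\mathrm{Con}(f)$ for every $f$ satisfying Assumption 2.1.

The corollary combines Theorems 3.1 and 4.1. To prove Theorem 4.1 we replace each vertex of a game by a *gadget*, a set of states with one entry and two exits. The value of a gadget is the robust value of its entry when the exits are assigned values $x$ and $y$.

**Lemma 4.1.** Suppose that, given $\delta\in(0,1)$, one can construct the following in time polynomial in $\log(1/\delta)$: a discount factor, a scale $\xi\in(0,1]$, and three gadgets with rewards in $[-\frac12,\frac12]$. Suppose that the discount factor is at least $\frac12$, and that the gadget values are within $\delta\xi$ of $\max(x,y)$, $\min(x,y)$ and $(x+y)/2$ whenever $|x|,|y|\le2\xi$. Then $\mathrm{SSG}$ reduces to the robust problem.

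**Constraints.** The adversary can bias a coin slightly in either direction. Repeated flips and a threshold test turn this into a free choice, which gives the minimum. Once two values are sorted, the worst bias is known in advance and can be corrected, which gives the average.

**Penalties.** At an exponentially small scale $\xi$, the adversary gains almost nothing from biasing a fair coin, which gives the average. For the minimum we use the fact that $f_k'$ has a finite limit at $0$ if $k>1$, and at $\infty$ if $k<1$. Near that limit the penalty is almost affine, so rewards can refund it. This step fails for KL, where $f_1'(t)=\ln t$.

## 5 Results with the KL Penalty

**Theorem 5.1.** The problem $\mathrm{Pen}(f_1)$ can be solved deterministically in time polynomial in $L$ and $1/\lambda$.

Put $n=|\mathcal S|$, $B=\lceil1/\lambda\rceil$, $r=R/\lambda$ and $v=V/\lambda$. By the Gibbs variational formula, (2) becomes
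$$v(s)=\max_a\Big\{r(s,a)-\gamma\ln\sum_jP^*_{sa}(j)e^{-v(j)}\Big\}.\tag{6}$$
Its solution $v^*$ lies in $[0,BH]^n$. The variables $e^{-v}$ make the problem convex, but they can need about $BH$ bits. We avoid this by settling one state at a time, as in Dijkstra's algorithm, and looking only at values near a chosen level.

**A convex program at each level.** Suppose that the states outside a set $U$ have been assigned values $\hat v$. Let $w$ solve (6) on $U$ with these values held fixed, and let $m^*=\min_Uw$. For a level $m$, put
$$c_{sa}=e^{(1-\gamma)m-r(s,a)},\qquad X_{sa}(u)=\sum_{j\notin U}P^*_{sa}(j)e^{m-\hat v(j)}+\sum_{j\in U}P^*_{sa}(j)u_j.$$
For $\tau\ge0$, define the convex set
$$\mathcal K_\tau=\big\{u\in[0,1]^U:\ u_s\le\min\{1,c_{sa}X_{sa}(u)^\gamma\}+\tau\ \text{ for all }s\in U\text{ and all }a\big\}.$$
Let $\mu^\tau_s(m)=\max\{u_s:u\in\mathcal K_\tau\}$ and $\mu_s=\mu^0_s$.

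**Lemma 5.1.** If $m\le m^*$, then $\mu_s(m)=e^{m-w(s)}$ for all $s\in U$. If $m\ge m^*$, then $\max_s\mu_s(m)=1$.

**Controlling the precision.** The set $\mathcal K_0$ can be doubly exponentially thin. The next lemma lets us work with $\mathcal K_\tau$ instead.

**Lemma 5.2.** Let $\gamma\ge1-\frac1{2n}$, $m\in[-3,BH+1]$ and $\delta\in(0,1)$. One can compute a rational $\tau\in(0,1)$ with $\log(1/\tau)=O\big(n(B+\log(H/\delta))\big)$ such that
$$\mu_s(m)\le\mu_s^\tau(m)\le\mu_s(m)+\delta\qquad\text{for all }s\in U.$$

**Algorithm 2.** If $\gamma<1-\frac1{2n}$, run value iteration. Otherwise set $U=\mathcal S$ and $\delta=\min\{1,\varepsilon/\lambda\}/(24n)$, and repeat the following until $U$ is empty.

1. Bisect over $m\in[-3,BH+1]$. At each level, compute $\tilde\mu_s$ within $2\delta$ of $\mu_s(m)$ for all $s\in U$. Raise $m$ if $\max_s\tilde\mu_s<\frac14$, lower it if $\max_s\tilde\mu_s>\frac34$, and otherwise stop the bisection.
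2. Take $s$ with the largest $\tilde\mu_s$. Set $\hat v(s)=m-\ln\tilde\mu_s$, rounded within $\delta$, and remove $s$ from $U$.

Return $\lambda\hat v$.

**Discussion.** Unless $\mathrm{SSG}$ is solvable in polynomial time, the KL-constrained problem does not reduce to KL-penalized problems with polynomially bounded $1/\lambda$. This follows from Theorems 4.1(a) and 5.1.

The dependence on $1/\lambda$ would be hard to remove. A fair coin under the KL penalty computes a minimum within $\lambda\ln2$. An algorithm polynomial in $\log(1/\lambda)$ would therefore solve deterministic discounted games in polynomial time, and hence mean-payoff games (Zwick and Paterson, 1996).

## 6 Concluding Remarks

For every Cressie–Read divergence other than KL, the constrained and penalized forms are computationally the same problem, namely that of solving simple stochastic games. For KL, the penalized form with a fixed weight is polynomial.

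Our results concern a given nominal kernel, which may be an empirical one. They give no new sample bounds, and we have not optimized the polynomials. We do not know whether Theorem 3.1 extends to arbitrary convex ambiguity sets. We also leave open the exact complexity of the KL penalty with $\lambda$ in binary, which lies between deterministic discounted games and SSGs.

# Appendix

## A Proofs of Section 3

**Proof of Lemma 3.1.** Identify $\Theta_i$ with $\{1,\dots,M\}$. Let $w_i$ be its weight function and $W_i$ the total weight. The set $B_i$ contains $1$ and $M$. The points strictly between two consecutive elements of $B_i$ have weight at most $W_i/(4n)$. Hence one round multiplies $W_i$ by at most $1+\frac1{2n}$.

Fix a round and write $g(\theta)=g_i(\theta,x^B)$. We claim that
$$g(\theta)\le x^B_i+2\tau M\qquad\text{for all }\theta\notin J_i.\tag{7}$$
For $\theta\in B_i$ this holds because $x_i^B=\max_{B_i}g$. Any other $\theta\notin J_i$ lies beyond a neighbor $b'\in B_i$ of $b_i$. The choice of $b_i$ gives $g(b')-g(b_i)\le2\tau$. By concavity,
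$$g(\theta)\le g(b')+\big(g(b')-g(b_i)\big)\frac{|\theta-b'|}{|b'-b_i|}\le x_i^B+2\tau M.$$

Let $\theta_i^*$ maximize $g_i(\cdot,x^*)$, and call a round *good* if $\theta_i^*\notin J_i$ for all $i\in I$. The system obtained by fixing every parameter at $\theta_i^*$ also has solution $x^*$. Applying (4) and (7) to that system gives, in a good round,
$$x^*\le x^B+2\tau M/(1-\beta).$$
In every round $x^B\le x^*$, because restriction lowers the right-hand sides. So one good round gives the stated accuracy.

Consider the product $\prod_{i\in I}w_i(\theta_i^*)/W_i$. It starts at $M^{-n}$ or more and never exceeds $1$. A round that is not good multiplies it by at least
$$2\big(1+\tfrac1{2n}\big)^{-n}\ge2e^{-1/2}>e^{1/6}.$$
Thus at most $6n\ln M$ rounds are not good.

After $T$ rounds, each $w_i$ is constant on $O(T)$ intervals and takes integer values at most $2^T$. The sets $B_i$ can therefore be computed in polynomial time. For minima, apply the result to $x\mapsto-G(-x)$. ∎

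**Proof of Lemma 3.2.** The function $\Psi$ is a minimum of affine functions of $(t,u)$. Each has slope $1-1/|q|$ in $t$, and its coefficients in $u$ form the probability vector $q/|q|$. This proves the first assertion.

For $z\in[m\kappa,m]$, let $e(z)=\min\{E(q):q\in[\kappa,1]^m,\ |q|=z\}$. This function is convex. It is $(\|u\|+K)$-Lipschitz, because a point of the box with sum $z$ can be moved to one with sum $z'$ over an $\ell_1$ distance $|z-z'|$. So $e$ has a subgradient $\eta$ at $1$ with $|\eta|\le\|u\|+K$.

Restricting to $|q|=1$ shows that $\Psi(t,u)\le e(1)$ for every $t$. Now take $t=e(1)-\eta$. The inequality $E(q)\ge e(1)+\eta(|q|-1)$ reads $E(q)-t\ge\eta|q|$. Hence $\Psi(t,u)\ge t+\eta=e(1)$. The bound on $|t|$ follows from $|e(1)|\le\|u\|+mK$.

Finally, sum (5) over $j$ and subtract $m\bar y$. This gives
$$\min_{q\in[\kappa,1]^m}\big\{\beta(E(q)-t)-\bar y|q|\big\}=0.$$
Since $|q|>0$, it follows that $\bar y=\beta\min_q(E(q)-t)/|q|$. ∎

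**Proof of Theorem 3.1.** An *input* is a rational convex combination of variables. We use three kinds of right-hand side.

- A *game equation* has a maximum or a minimum of finitely many affine functions with rational coefficients.
- A *switch equation* has $\min_{q\in[\kappa,1]}\{\beta qu+(1-q)u'+c(q)\}$, with inputs $u,u'$. Here $c$ is convex and efficiently computable, with a known Lipschitz constant. This right-hand side is $(1-(1-\beta)\kappa)$-Lipschitz.
- A *penalty equation* has $\beta\Phi_\lambda(P,u)$, with a vector of inputs $u$ and its own $\beta<1$, $\lambda$ and $P$.

A system of game equations is a discounted turn-based stochastic game: send the missing probability to an absorbing state with zero reward. So it reduces to $\mathrm{SSG}$. We will use two further observations repeatedly.

*Rounding.* Every system below has a description of polynomial length. The quantities $1/(1-\beta)$ and $\|x^*\|\le\|G(0)\|/(1-\beta)$ have computable bounds $2^{\mathrm{poly}(L)}$. By (4), we may replace a system by another whose right-hand sides differ from it, at $x^*$, by a small enough $2^{-\mathrm{poly}(L)}$. In particular, suppose that the range of a parameter and its Lipschitz constant at $x^*$ are at most $2^{\mathrm{poly}(L)}$. Then it may be confined to a progression with $\log M=\mathrm{poly}(L)$. Lemma 3.1 then needs polynomially many calls, with $\log(1/\tau)=\mathrm{poly}(L)$.

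*Splitting.* Suppose that a right-hand side is a finite maximum of terms $\ell(x)+c\,h(x)$. Here $\ell$ is affine and nondecreasing, $h$ is nondecreasing and $1$-Lipschitz, and $c\ge0$ and the slopes of $\ell$ sum to at most $\beta$. Put $\beta'=(1+\beta)/2$. For each term, introduce a variable $y=\beta'h(x)$ and rewrite the term as $\ell(x)+(c/\beta')y$. The maximum becomes a game equation. Since $\beta/\beta'\le\beta'<1$, we obtain a system. Its solution gives the old solution and the value of every term.

*Step 1: systems of game and switch equations.* The objective of a switch equation is convex in $q$, so Lemma 3.1 applies after rounding. In a restricted system, round the finitely many constants $c(q)$. Only game equations remain.

*Step 2: systems of game and penalty equations.* Let $p_1,\dots,p_m$ be the positive entries of $P$ in a penalty equation. Put $d_j(q)=\lambda p_jf(q/p_j)$ and $\kappa=\sigma\min_jp_j$, for a small $\sigma>0$. Replacing $Q$ by $(1-\sigma)Q+\sigma P$ does not increase the divergence. So requiring $q_j\ge\kappa$ raises $\Phi_\lambda(P,u)$ by at most $2\sigma\|u\|$.

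By convexity, the values of $d_j$ at $\kappa/2,\kappa,1,2$ bound its size and Lipschitz constant on $[\kappa,1]$. Assumption 2.1 therefore gives a computable $K\le2^{\mathrm{poly}(L)}$.

By Lemma 3.2 and rounding, we may replace the right-hand side by the maximum of $\beta\Psi(t,u)$ over a progression of values of $t$. Apply Lemma 3.1. Splitting a restricted system produces variables $y=\beta'\Psi(t,u)$. Replace each by $\beta't+\bar y$, and add the equations (5) with $\beta'$ in place of $\beta$. The result has only game and switch equations. By Lemma 3.2, its solution solves the restricted system. Step 1 computes it.

Splitting (2) gives a system of game and penalty equations, so this proves the theorem for $\mathrm{Pen}(f)$.

*Step 3: the constrained form.* Split (1), which produces variables $y_{sa}=\beta'C_\rho(P^*_{sa},V)$. The center of a ball is a Slater point, so
$$C_\rho(P,V)=\sup_{\lambda>0}\{\Phi_\lambda(P,V)-\lambda\rho\}.$$
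The objective is concave in $\lambda$. For $V\in[0,H]^{\mathcal S}$, an optimal multiplier lies in $[0,H/\rho]$, and raising it by at most $\sigma$ loses at most $\sigma\rho$. We may therefore use $\lambda\in\{\sigma,2\sigma,\dots,M\sigma\}$ with $M\sigma\ge H/\rho$. Apply Lemma 3.1. After splitting, each restricted system is covered by Step 2.

*Step 4: the $s$-rectangular form.* Fix a state $s$ with $A$ actions. By Lagrangian duality, the right-hand side of (3) is
$$\sup_{\pi,\ \lambda>0}\ \sum_a\min_{Q}\big\{\pi_a\big(R(s,a)+\gamma Q\cdot V\big)+\lambda D_f(Q\|P^*_{sa})\big\}-\lambda\rho.$$
At $V^*$, an optimal multiplier is again at most $H/\rho$. Mix $\pi$ with weight $\sigma$ of the uniform distribution, and raise $\lambda$ by $\sigma$. This loses at most $\sigma(H+\rho)$. So we may require $\alpha_a:=\pi_a/\lambda\in[\kappa,1/\kappa]$, with $\log(1/\kappa)=\mathrm{poly}(L)$. The equation becomes
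$$V(s)=\max_{\alpha\in[\kappa,1/\kappa]^A}\frac{\sum_ah_a(\alpha_a)-\rho}{\sum_a\alpha_a},\qquad h_a(\alpha)=\alpha\big(R(s,a)+\gamma\Phi_{1/(\gamma\alpha)}(P^*_{sa},V)\big).\tag{8}$$
It is still monotone and $\gamma$-Lipschitz. Since $h_a(\alpha)=\min_Q\{\alpha(R(s,a)+\gamma Q\cdot V)+D_f(Q\|P^*_{sa})\}$, the function $h_a$ is concave and $(1+\|V\|)$-Lipschitz.

Now let $V(s)$ denote the input $\frac1A\sum_ay_{sa}$, and consider
$$y_{sa}=\max_{\alpha\in[\kappa,1/\kappa]}\big\{\kappa h_a(\alpha)+(1-\kappa\alpha)V(s)-\kappa\rho/A\big\}.$$
This system has modulus at most $1-(1-\gamma)\kappa^2$. Summing over $a$, as in Lemma 3.2, shows that its solution satisfies (8). Apply Lemma 3.1 to $\alpha$. After splitting, each restricted system is covered by Step 2.

Lemma 3.1 is nested at most three times, so the total time is polynomial. ∎

## B Proofs of Section 4

**Proof of Lemma 4.1.** Take an SSG that reaches a sink under all strategies. Scale its sink values to $0$ and $\xi$. Let $x=F(x)$ be its equations and $x^*$ their solution.

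Let $T_i$ be the largest expected time to reach a sink from $i$. Then $T_i$ is $1$ plus the maximum over its successors at a player's vertex, and $1$ plus their average at an average vertex. Under any pure stationary strategies, a sink is reached within $n$ steps with probability at least $2^{-n}$. Hence $T_i\le n2^n$. For $c\ge0$,
$$F(x^*+cT)\le x^*+cT-c,\qquad F(x^*-cT)\ge x^*-cT+c.\tag{9}$$

Replace each vertex by its gadget. Make the sinks absorbing, with rewards $0$ and $(1-\gamma)\xi$. The robust values of the entries solve $x=G(x)$, where $G$ consists of the gadget values. This map is nondecreasing and $\gamma$-Lipschitz.

Take $\delta\le1/(n2^n)$ and $c=\delta\xi$. The vectors $x^*\pm cT$ lie in $[-2\xi,2\xi]^n$, where $\|G-F\|\le c$. By (9) and (4), the entry values are within $\delta\xi n2^n$ of $x^*$.

With $\delta=2^{-Cn}$ for a large constant $C$, and $\varepsilon=\delta\xi$, continued fractions recover the exact game values. Finally, adding $\frac12$ to every reward puts the rewards in $[0,1]$ and adds $H/2$ to every value. ∎

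In both parts below, a *coin* is a state with one action and two successors, heads and tails. A deterministic transition cannot be perturbed. The maximum gadget is one state with two deterministic actions, and its error is at most $2\xi(1-\gamma)$.

**Proof of Theorem 4.1(a).** By continuity, fix a rational $p$ that witnesses nontriviality. Put $d(q)=D_f((q,1-q)\|(p,1-p))$. The set $\{q:d(q)\le\rho\}$ is an interval $[\theta^-,\theta]$ with $\theta^-<p<\theta<1$ and $d(\theta)=\rho$. Convexity gives $|d(q)-\rho|\ge\rho|q-\theta|$ on $[p,1)$. So bisection computes $\theta$ to any precision in polynomial time.

Take $\xi=1$. All coins have nominal heads probability $p$, all rewards are zero, and the gadgets are acyclic of depth $O(N)$. We first evaluate them without discounting.

*Minimum.* Flip $N$ coins, recording the number of heads in $O(N^2)$ states. Exit to $x$ if there are at least $pN$ heads, and to $y$ otherwise. The value lies between $\min(x,y)$ and $\max(x,y)$. The adversary can use bias $\theta$ throughout, or bias $\theta^-$ throughout. By Hoeffding's inequality, the value is at most
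$$\min(x,y)+4\exp\big(-2N\min\{\theta-p,\,p-\theta^-\}^2\big).$$

*Average.* Start with the entries of a minimum gadget and a maximum gadget, whose values satisfy $a\le b$. Label a state $w$ if its value is $a+w(b-a)$. The two entries have labels $0$ and $1$.

Given states with labels $w\le w'$, add a coin whose heads lead to the first and whose tails lead to the second. The worst bias is $\theta$, so the coin has label $\theta w+(1-\theta)w'$. Keep the new state and one old state so that their labels bracket $\frac12$, and repeat $N$ times. The last state added is the entry.

We make these decisions using a rational $\tilde\theta\in(0,1)$ in place of $\theta$. The order of the true labels is preserved whatever the decisions are. By induction, the true and computed labels differ by at most $N|\theta-\tilde\theta|$. So the label of the entry is within
$$\max\{\tilde\theta,1-\tilde\theta\}^N+N|\theta-\tilde\theta|$$
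of $\frac12$.

Thus $N=O(\log(2/\delta))$ and a sufficiently accurate $\tilde\theta$ make both errors at most $\delta/2$. Discounting adds at most $2(1-\gamma)$ per level of depth, so a small enough $1-\gamma$ of order $\delta/N$ suffices. Lemma 4.1 applies. Every state with a random transition has one action, so (1) and (3) coincide on these instances. ∎

**Proof of Theorem 4.1(b).** Constants may depend on $k$ and $\lambda$. Put $\xi=\min\{\frac12,\lambda\delta/8\}$ and $\sigma=\delta\xi/10$. We will take $1-\gamma\le\delta/4$.

*Average.* Use a fair coin with reward zero. Its divergence is $d(q)=\frac12\big(f_k(2q)+f_k(2-2q)\big)$. We have
$$d''(q)=2\big((2q)^{k-2}+(2-2q)^{k-2}\big)\ge2,$$
since one of the two powers is at least $1$. Thus $d(q)\ge(q-\frac12)^2$, and the adversary gains at most $(x-y)^2/(4\lambda)$. The total error is at most $4\xi^2/\lambda+2\xi(1-\gamma)\le\delta\xi$.

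*Refunding the penalty.* Let $q_0\le\frac14$ be a small positive rational and put $q_1=\sigma q_0$. Set $p=\frac12$ if $k>1$, and $p=q_1^2$ if $k<1$. The function $h(q)=\lambda D_{f_k}((q,1-q)\|(p,1-p))$ has derivative
$$h'(q)=\frac{\lambda}{k-1}\Big[\Big(\frac qp\Big)^{k-1}-\Big(\frac{1-q}{1-p}\Big)^{k-1}\Big].$$
On $[q_1,q_0]$, the first power is at most $(2q_0)^{|k-1|}$ in both cases. The second is bounded and varies by $O(q_0)$. So we can choose $q_0$, with $\log(1/q_0)=O(\log(1/\sigma))$, such that $h'$ varies by at most $\sigma/2$ on this interval. Also $|h'(q_0)|=O(1)$. Since $h$ is convex and $h(p)=0$, we have $0\le h(q_0)\le|h'(q_0)|$.

Subtract from $h$ its tangent at $q_0$. The remainder is nonnegative, vanishes at $q_0$, and is at most $\sigma q_0/2$ at $q_1$. Add $3\sigma q_0/8$, and round both affine coefficients within $\sigma q_0/16$. We obtain rationals $b,b'=O(1)$ such that $\psi(q)=h(q)+bq+b'$ satisfies
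$$\psi\ge\sigma q_0/4\ \text{ on }[0,1],\qquad \psi(q_0)\le\sigma q_0,\qquad\psi(q_1)\le\sigma q_0.\tag{10}$$

*Minimum.* Fix a positive integer $\ell\ge4\max\{|b|,|b'|\}$ with $\ell=O(1)$. Choose $\gamma$ so that $g=\gamma^\ell$ satisfies $1-g\le\sigma q_0/16$. A path of $\ell$ states with rewards in $[-\frac12,\frac12]$ can then have discounted total $b$, or $gb'$.

From the entry, follow a path of total $gb'$ whose last state is a coin with heads probability $p$. Heads lead along a path of total $b$ to the exit $x$. Tails lead to a second copy of this construction. The second copy has exit $y$, and its tails return to the entry. The values $z,z'$ at the starts of the two copies solve the system
$$z=g\min_q\{qgx+(1-q)z'+\psi(q)\},\qquad z'=g\min_q\{qgy+(1-q)z+\psi(q)\}.$$

Let $m=\min(x,y)$, and recall that $|x|,|y|\le1$. At $(m,m)$, both right-hand sides are at least $m-2(1-g)+g\sigma q_0/4\ge m$. By (4), $z,z'\ge m$.

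For the upper bound, suppose by symmetry that $x=m$. Evaluate the right-hand sides at
$$(\bar z,\bar z')=(m+6\sigma,\ m+6\sigma+4\sigma q_0).$$
Both coordinates lie in $[-2,2]$, so the factors $g$ raise either expression by at most $2(1-g)\le\sigma q_0$. By (10), choosing $q_0$ in the first equation gives at most
$$m+(1-q_0)(6\sigma+4\sigma q_0)+2\sigma q_0\le\bar z.$$
Choosing $q_1$ in the second gives at most $\bar z+2q_1+2\sigma q_0=\bar z'$. By (4), both $z$ and $z'$ are at most $m+10\sigma=m+\delta\xi$. Lemma 4.1 applies. ∎

## C Proofs of Section 5

Each $X_{sa}$ is affine with nonnegative coefficients. So for $u\ge0$, we have $X_{sa}(tu)\ge tX_{sa}(u)$ when $0\le t\le1$, and the reverse inequality when $t\ge1$.

**Proof of Lemma 5.1.** Put $u^\circ_s=e^{m-w(s)}$. Equation (6) on $U$ says that $u^\circ_s=\min_ac_{sa}X_{sa}(u^\circ)^\gamma$.

Let $u\in\mathcal K_0$ and $t=\max_su_s/u_s^\circ$. If $t>1$, then for every $s$,
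$$u_s\le\min_ac_{sa}X_{sa}(tu^\circ)^\gamma\le t^\gamma u_s^\circ.$$
This gives $t\le t^\gamma$, a contradiction. Hence $u\le u^\circ$. If $m\le m^*$, then $u^\circ\in\mathcal K_0$, which proves the first claim.

If $m\ge m^*$, take $t=e^{m^*-m}\le1$. The vector $tu^\circ$ has largest coordinate $1$. It lies in $\mathcal K_0$, because $tu_s^\circ\le t^\gamma u_s^\circ\le c_{sa}X_{sa}(tu^\circ)^\gamma$ for every $a$. ∎

**Proof of Lemma 5.2.** Put $\Lambda=e^{B+3}$, so that $\Lambda^{-1}\le c_{sa}\le\Lambda$. Define
$$\zeta=\frac{\delta}{2H},\qquad\theta_0=\delta,\qquad\theta_{l+1}=\zeta\Big(\frac{\theta_l}{2\Lambda}\Big)^{1/\gamma}.$$
Since $\gamma^{-n}\le2$, we have $\log(1/\theta_n)=O\big(n(B+\log(H/\delta))\big)$. Choose a rational $\tau\in[\zeta\theta_n/2,\zeta\theta_n]$.

Let $u\in\mathcal K_\tau$. One of the $n+1$ disjoint intervals $(\theta_{l+1},\theta_l]$, $0\le l\le n$, contains no coordinate of $u$. Fix that $l$. Obtain $u'$ from $u$ by setting to zero every coordinate that is at most $\theta_{l+1}$.

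Consider a coordinate $u_s>\theta_l$ and any action $a$. Since $\tau\le\zeta u_s$,
$$(1-\zeta)u_s\le c_{sa}X_{sa}(u)^\gamma.$$
In particular, $X_{sa}(u)\ge(\theta_l/(2\Lambda))^{1/\gamma}=\theta_{l+1}/\zeta$. Therefore
$$X_{sa}(u')\ge X_{sa}(u)-\theta_{l+1}\ge(1-\zeta)X_{sa}(u),$$
and so $(1-\zeta)^2u_s\le c_{sa}X_{sa}(u')^\gamma$.

Put $t=(1-\zeta)^{2H}$. Then $t\ge1-\delta$ and $t^{1-\gamma}=(1-\zeta)^2$. It follows that
$$tu_s=t^\gamma(1-\zeta)^2u_s\le c_{sa}X_{sa}(tu')^\gamma.$$
The zero coordinates satisfy their constraints trivially, so $tu'\in\mathcal K_0$. Also $u\le tu'+\delta$. This proves the upper bound, and $\mathcal K_0\subseteq\mathcal K_\tau$ proves the lower bound. ∎

**Proof of Theorem 5.1.** If $\gamma<1-\frac1{2n}$, then $H<2n$. Value iteration needs polynomially many steps, each at polynomial precision. Assume from now on that $\gamma\ge1-\frac1{2n}\ge\frac12$.

*Evaluating the constraints.* Positive transition probabilities are at least $2^{-L}$. If $P^*_{sa}(j)>0$ and $m-\hat v(j)\ge L+2\ln\Lambda$, then $X_{sa}\ge\Lambda^2$ and $c_{sa}X_{sa}^\gamma\ge1$. So capping each exponent at $L+2\ln\Lambda$ leaves $\min\{1,c_{sa}X_{sa}^\gamma\}$ unchanged.

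After capping, all quantities are at most $e^{O(L+B)}$. Terms below the working precision can be dropped, because $|X^\gamma-Y^\gamma|\le|X-Y|^{1/2}$ whenever $X,Y\ge0$ and $|X-Y|\le1$. Hence the convex function
$$h(u)=\max_{s,a}\big(u_s-\min\{1,c_{sa}X_{sa}(u)^\gamma\}\big)$$
can be evaluated to any absolute precision in polynomial time. It satisfies $h(u)\le\|u\|$. Lemmas D.1 and 5.2 now give the estimates $\tilde\mu_s$ in time polynomial in $L$ and $B$.

*Correctness.* We show by induction that, after $i$ rounds, every assigned value is within $e_i=13i\delta$ of $v^*$. Note that $e_i\le1$. On $U$, the vectors $v^*+e_i$ and $v^*-e_i$ satisfy the two hypotheses of (4) with $\tau=0$. So $|w-v^*|\le e_i$ on $U$, and $m^*\in[-1,BH+1]$.

By Lemma 5.1, $\max_s\mu_s(m)=\min\{1,e^{m-m^*}\}$. The levels at which this lies in $[\frac13,\frac23]$ form an interval of length $\ln2$ inside the search range. Since $2\delta\le\frac1{12}$, the bisection never discards any of that interval. It therefore stops after $O(\log(BH+4))$ steps.

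At the final level, $\max_s\mu_s(m)\le\frac56$, so $m<m^*$. The selected state then has $w(s)=m-\ln\mu_s(m)$ and $\mu_s(m)\ge\frac16$. Hence $|\hat v(s)-w(s)|\le12\delta+\delta$, which completes the induction.

After $n$ rounds, the output has error at most $13n\delta\lambda\le\varepsilon$. All stored numbers have polynomial length. ∎

## D Auxiliary Lemma

**Lemma D.1.** Let $h$ be continuous and convex on $[0,1]^n$, with $h(u)\le\|u\|$. Suppose that $h$ can be evaluated at rational points to any precision in polynomial time. Then, for rationals $\tau,\delta\in(0,1)$, the maximum of a coordinate over $\mathcal K=\{u\in[0,1]^n:h(u)\le\tau\}$ can be computed within $\delta$ in polynomial time.

**Proof.** Distances here are Euclidean. A weak membership oracle takes a point and a tolerance, and correctly asserts either that the point is within that tolerance of $\mathcal K$ or that it is within that tolerance of the complement.

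We use the following result (Grötschel et al., 1988, Section 4.3). Given such an oracle, an inscribed ball and a circumscribed ball, a linear function can be weakly maximized in polynomial time. That is, for any $\eta'>0$ one finds a point within $\eta'$ of $\mathcal K$ whose objective is, up to $\eta'$, at least that of every point whose $\eta'$-ball lies in $\mathcal K$.

The set $\mathcal K$ lies in the unit cube. It contains the ball of radius $\tau/2$ around $u^\circ=(\tau/2,\dots,\tau/2)$, and $h(u^\circ)\le\tau/2$. Points outside the cube are rejected. For $y$ in the cube, evaluate $h(y)$ within $\eta\le\tau/4$.

- If the result is at most $\tau$, convexity gives $y+\frac{2\eta}{\tau}(u^\circ-y)\in\mathcal K$.
- Otherwise, convexity gives $y+\frac{4\eta}{\tau}(y-u^\circ)\notin\mathcal K$.

This is a weak membership oracle with tolerance $4\eta\sqrt n/\tau$.

Finally, move a maximizer a fraction $2\eta'/\tau$ of the way toward $u^\circ$. The resulting point has its $\eta'$-ball in $\mathcal K$. So the weak optimum is within $\eta'+2\eta'/\tau$ of the true one, and $\eta'=\delta\tau/3$ suffices. ∎
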